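# Minimax Rates for Consecutive and Induced Temporal Motif Estimation in Graph Streams under Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consecutive and induced temporal motifs are patterns of timestamped edges that no other edge interrupts. A sample of a graph stream can show that an edge is present, but not that one is absent. We determine how well these motifs can be counted when each edge is kept independently with a known probability $p$, bounded away from one, and only the kept edges are seen. Let $\theta=\min\{1/2,\ p/(2-2p)\}$. For every fixed connected motif with at least two edges, the minimax error over all streams with at most $m$ edges is, up to logarithmic factors, $m^{1-\theta}$ for consecutive counts and $m^{\rho-d\theta}$ for induced counts. Here $\rho$ is the fractional independence number of the motif, and $d\in\{0,\frac12,1\}$ is read off from the same linear program. Consecutive counts can be estimated to within $o(m)$ exactly when $p\log m\to\infty$. We also find their exact error exponent under an exponential moment bound on the number of interruptions. Finally, all bounded statistics obtained by locally exploring $l$ edges can be estimated to within $o(m)$ when $l=o(p\log m)$, and some cannot once $l$ exceeds a constant multiple of $1+p\log m$.

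## 1. Introduction

Communication systems, payment networks and online platforms produce long records of who interacted with whom, and when. Such records are called graph streams, and they are often summarized by counts of small time-ordered patterns, the temporal motifs. Frequently only a random fraction of the record is stored or released. One then needs to know what the sample says about the motif counts of the full stream.

Zhu and Kolaczyk [24] proved consistency and asymptotic normality for a Horvitz–Thompson estimator of such counts. Their setting has two favorable features. An occurrence of a motif is unaffected by the edges around it, and each sampled edge comes with its exact local motif count, computed from the full stream.

Many questions about a stream concern what happens *next*: whether a call is returned before either party does anything else, how long a node waits between events, or how long a burst lasts. These questions involve the absence of edges. Once the unsampled edges are gone, sampling creates false occurrences as well as destroying true ones, and inverse probability weighting no longer corrects the count. This paper finds what can still be estimated, with no assumptions on degrees, repeated edges or timing.

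### 1.1. Related Work

Kovanen et al. [12] introduced temporal motifs whose edges must be consecutive at each node. Paranjape et al. [18] dropped this requirement. Other variants, including several notions of inducedness, appear in [8] and in the survey [14]. The sampling methods of [13, 21, 23] and the inference in [24] use the unrestricted definition. For static graphs under vertex sampling, Klusowski and Wu [11] give minimax rates under a degree bound, and Bhattacharya et al. [3] give limit theorems.

The closest results concern unseen species. The exponent $\theta$ was found for lossy population recovery by Polyanskiy, Suresh and Wu [19]; see also De, O'Donnell and Servedio [5]. Polyanskiy and Wu [20] showed that it governs the estimation of the number of colors in an urn from a Bernoulli sample. Jana, Polyanskiy and Wu [9] found the scale $p\log m$ in estimating the profile of an urn. Our lower bounds embed urn problems in graph streams, and the test function in Lemma B.3 follows [9, 19]. Our estimator borrows the Poisson smoothing that Orlitsky, Suresh and Wu [17] applied to the series of Good and Toulmin [7]. Classifying occurrences by the number of skipped symbols and extrapolating to zero is an idea from trace reconstruction [4, 15], where many independent samples of one string are available.

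An urn splits into disjoint, independently sampled classes. A stream does not: occurrences overlap, and a single unseen edge may interrupt a constant fraction of all induced occurrences.

### 1.2. Contributions and Paper Outline

We give an explicit estimator and bound its error on every stream in terms of local counts (Theorem 3.1). Up to logarithmic factors, it is minimax for every consecutive motif and every induced motif (Theorems 3.2 and 3.3). The bounds are uniform as $p\to0$, and they sort the induced motifs into three classes. Theorem 3.4 gives the exponent for consecutive motifs as a function of burstiness. Theorem 3.5 shows that a sample resolves all local patterns of up to about $p\log m$ edges, and that this limit is sharp up to a constant factor.

Section 2 gives background and Section 3 the results. Section 4 tabulates the exponents, and Section 5 discusses limitations. The proofs are in the appendices.

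## 2. Background

### 2.1. Notation and Definitions

**Definition 2.1 (Temporal graph).** A temporal graph, or stream, $T$ is a finite set of directed edges $(u,v,t)$ with $u\ne v$ and distinct timestamps $t$. The *timeline* of a node lists the edges touching it in time order. We write $\mathcal T_m$ for the class of streams with at most $m$ edges, on any node set.

**Definition 2.2 (Motif and instance [18]).** A motif $H=(h_1,\dots,h_l)$ is a sequence of $l\ge2$ directed edges forming a connected loopless multigraph on $k$ nodes. Fix $0<\delta<\infty$. An *instance* is a set $S$ of $l$ edges of $T$ that spans at most $\delta$ in time and, read in time order, equals $H$ up to a bijection of nodes.

**Definition 2.3 (Blockers).** An edge $e\in T\setminus S$ *blocks* the instance $S$:

- under the *consecutive rule*, if $e$ lies between two edges of $S$ on the timeline of some node;
- under the *induced rule*, if both endpoints of $e$ are nodes of $S$, and $e$ occurs between the first and last edges of $S$.

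Let $B(S)$ be the set of blockers and $N(S)=|B(S)|$. The count of interest is
$$C(H,T)=\#\{S:N(S)=0\}.$$

The first rule is the consecutiveness requirement of [12]. The second says that $S$ is the whole substream induced by its nodes and its time span. For example, if $T$ repeats a single directed edge and $H$ is that edge taken twice, then $C(H,T)$ is the number of inter-event times of length at most $\delta$.

We use the discounted *local counts*
$$\eta(e)=\sum_{S:\ e\in S\cup B(S)}W(N(S)),\qquad W(N)=\Big(1+\frac N{8l}\Big)^{-4l}.\tag{2.1}$$
When no instance is blocked, these are the local counts of [24].

### 2.2. Temporal Motif Estimators under Edge Sampling

Each edge is kept independently with probability $p$, and $q=1-p$. We observe the kept edges with their endpoints and timestamps. Let $\omega_S$ indicate that all of $S$ is kept, and let $Y_S$ be the number of kept blockers of $S$. For any function $g$, the statistic
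$$\hat C_g=p^{-l}\sum_S\omega_S\,g(Y_S)$$
can be computed from the sample.

For $Y\sim\mathrm{Bin}(N,p)$, the choice $g_\infty(j)=(-q/p)^j$ satisfies
$$E\,g_\infty(Y)=\mathbf 1\{N=0\},\qquad E\,g_\infty(Y)^2=(q/p)^N.\tag{2.2}$$
It is unbiased, but its variance explodes with $N$ when $p<1/2$. We therefore truncate its binomial expansion at a random level:
$$g_s(j)=\sum_{i=0}^j\binom ji\Big(-\frac1p\Big)^iP(\Pi>i+8l),\qquad \Pi\sim\mathrm{Poisson}(2s).\tag{2.3}$$

The minimax risk over a class $\mathcal T$ of streams is
$$\mathcal R(\mathcal T)=\inf_{\hat C}\ \sup_{T\in\mathcal T}E\,|\hat C-C(H,T)|.$$
The infimum is over all functions of the sample. They may be randomized and may depend on $H,\delta,p$ and $\mathcal T$.

### 2.3. Asymptotic Notation

Fix $p_0<1$ and assume $0<p\le p_0$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $H$ and $p_0$, and on any parameter declared fixed. Put
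$$\theta=\theta(p)=\min\Big\{\frac12,\frac p{2q}\Big\},\qquad L=2+p\log m.$$
Note that $p/2\le\theta\le p$.

## 3. Main results

### 3.1. Error Bounds for a Deterministic Graph Stream

**Theorem 3.1 (Error bound).** Under either rule, suppose that $\sum_e\eta(e)\le M_1$ and $\sum_e\eta(e)^2\le M_2^2$, where $0<M_2\le M_1$. Let $\kappa=M_2^2/M_1^2$.

1. If $p\le1/2$, $s\ge8l$ and $\Lambda=(\mathrm es/4l)^{4l}$, then
$$|E\hat C_{g_s}-C(H,T)|\le b:=2\Lambda \mathrm e^{-s}M_1,$$
$$\operatorname{sd}(\hat C_{g_s})\le\sigma:=\sqrt s\,\Lambda\,p^{-l/2}\mathrm e^{s(q-p)/p}M_2 .$$
2. For every $p$ there is an estimator, tuned using only $l$, $p$ and $\kappa$, with
$$E|\hat C-C(H,T)|\lesssim\big(2+p\log(1/\kappa)\big)^{4l+1}\kappa^{\theta}M_1 .$$

With exact norms, $\kappa=\sum\eta^2/(\sum\eta)^2$ is the ratio in the consistency condition of [24], where the relative error is of order $\kappa^{1/2}$ for fixed $p$. Blocking replaces the exponent $1/2$ by $\theta$. The error here is relative to $M_1$, which also counts instances with few blockers.

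Chebyshev's inequality turns part 1 into a finite-sample confidence interval.

**Proposition 1.** In the setting of Theorem 3.1(1), the interval $\hat C_{g_s}\pm(b+\sigma/\sqrt\alpha)$ covers $C(H,T)$ with probability at least $1-\alpha$.

Appendices C and D give values of $M_1$ and $M_2$ that are valid on all of $\mathcal T_m$.

### 3.2. Minimax Rates over All Graph Streams

**Theorem 3.2 (Consecutive motifs).** Under the consecutive rule, for every motif $H$, all $m\ge m_0(H)$ and all $p\le p_0$,
$$L^{-3/2}\,m^{1-\theta}\ \lesssim\ \mathcal R(\mathcal T_m)\ \lesssim\ L^{4l+1}\,m^{1-\theta}.$$
The lower bound already holds for streams on $k$ nodes. For fixed $p>1/2$, $\mathcal R(\mathcal T_m)\asymp\sqrt m$.

Consecutive counts are $O(m)$. Along any sequence $p=p_m\le p_0$, the theorem gives
$$\mathcal R(\mathcal T_m)=o(m)\quad\Longleftrightarrow\quad p\log m\to\infty .$$

*Remark.* Suppose that each kept edge came with the number of unblocked instances containing it, as in the model of [23, 24]. These numbers are bounded, so the Horvitz–Thompson error would be $O(\sqrt{m/p})$. Losing this information raises the required sampling rate from $1/m$ to $1/\log m$.

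For induced motifs the shape of $H$ matters. Call node weights $x_a\ge0$ *feasible* if $x_a+x_{a'}\le1$ whenever $a$ and $a'$ are adjacent in $H$. Define
$$\rho=\max_{x\text{ feasible}}\sum_ax_a,\qquad d=\min\Big\{x_u+x_v:\ u\ne v,\ x\text{ feasible},\ \sum_ax_a=\rho\Big\}.$$
The nodes $u,v$ need not be adjacent. Every extreme point of the feasible set has coordinates in $\{0,\frac12,1\}$ [16], and an adjacent pair shows that $d\le1$. Hence $d\in\{0,\frac12,1\}$.

**Theorem 3.3 (Induced motifs).** Under the induced rule, for every motif $H$, all $m\ge m_0(H)$ and all $p\le p_0$,
$$L^{-3/2}\,m^{\rho-d\theta}\ \lesssim\ \mathcal R(\mathcal T_m)\ \lesssim\ L^{4l+1}\,m^{\rho-d\theta}.$$
The powers of $L$ can be omitted if $d=0$, or if $p>1/2$ is fixed.

The largest induced count in $\mathcal T_m$ is of order $m^\rho$. So when $d=0$, no estimator improves on the constant zero by more than a constant factor in the worst case. All three values of $d$ occur.

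| Underlying graph of $H$ | $\rho$ | $d$ | Rate, up to logarithms |
|---|---|---|---|
| Star with $j\ge1$ leaves | $j$ | $1$ | $m^{j-\theta}$ |
| Triangle | $3/2$ | $1$ | $m^{3/2-\theta}$ |
| Triangle with a tail of two edges | $5/2$ | $1/2$ | $m^{5/2-\theta/2}$ |
| Path or cycle on four nodes | $2$ | $0$ | $m^2$ |

### 3.3. Minimax Rates under Limited Burstiness

An instance has many blockers only if many edges arrive at its nodes within time $\delta$. For $\beta>1$, let
$$\mathcal T_{m,\beta}=\Big\{T\in\mathcal T_m:\ \sum_S\beta^{N(S)}\le m\Big\}.$$
Larger $\beta$ means that large bursts are rarer.

**Theorem 3.4 (Burstiness).** Fix $H$, $p$ and $\beta>1$. Under the consecutive rule,
$$\mathcal R(\mathcal T_{m,\beta})=m^{1-\theta(p,\beta)+o(1)}\quad\text{as }m\to\infty.$$
If $\beta\ge q/p$, then $\theta(p,\beta)=1/2$. Otherwise, with $r=\sqrt{p(\beta-q)}$,
$$\theta(p,\beta)=\frac{\operatorname{arccosh}\dfrac{\beta^2+q^2-r^2}{2q\beta}}{2\operatorname{arccosh}\dfrac{\beta^2-q^2+r^2}{2r\beta}}<\frac12 .$$

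The critical sampling rate is therefore $1/(1+\beta)$.

*Remark.* Let $p<1/2$ and $\beta\downarrow1$. The two arguments of $\operatorname{arccosh}$ exceed $1$ by amounts asymptotic to $p(\beta-1)/2q$ and $q(\beta-1)/2p$, so $\theta(p,\beta)\to\theta(p)$. A subexponential weight is $O(\beta^N)$ for every $\beta>1$. Hence no polynomial or stretched exponential moment bound improves the exponent of Theorem 3.2. This is relevant because empirical burst sizes are heavy-tailed [10].

By contrast, in the fixed-rate Poisson model of [24] the number of edges in a window has all exponential moments. The expectation of $\sum_S\beta^{N(S)}$ then grows at most linearly in time for every $\beta$, so that model does not exhibit the slow rates.

### 3.4. Patterns of Growing Size

Consider a deterministic procedure that is shown one edge of $T$ and makes at most $l-1$ adaptive queries. A query names an edge already seen, one of its endpoints, and a direction of time. The answer is the next edge in that direction on that timeline, or "none". The procedure then outputs a number in $[-1,1]$.

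We call the sum of these outputs over all starting edges an *$l$-local statistic*. Examples are the number of messages that their recipient answers before any other event, and the number of edges lying in bursts of a given size at most $l-2$ at their source node.

**Theorem 3.5 (Resolution limit).**

1. For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, if $l\le c_\varepsilon\,p\log m$, every $l$-local statistic has minimax risk at most $m^{1-(1-\varepsilon)\theta}$ over $\mathcal T_m$.
2. There are $c,K,m_0>0$, depending only on $p_0$, such that, if $m\ge m_0$ and $l\ge K(1+p\log m)$, some $l$-local statistic has minimax risk at least $cm$ over $\mathcal T_m$.

## 4. Numerical Illustration

The table evaluates the exponents at the sampling rates used in the application in [24]. It involves no simulation.

| $p$ | 0.01 | 0.03 | 0.05 | 0.1 | 0.2 |
|---|---|---|---|---|---|
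| $\theta(p)$ | 0.005 | 0.015 | 0.026 | 0.056 | 0.125 |
| $\theta(p,2)$ | 0.129 | 0.165 | 0.191 | 0.244 | 0.345 |
| Smallest $\beta$ with exponent $1/2$ | 99 | 32.3 | 19 | 9 | 4 |

Ignoring logarithms, halving the worst-case error per edge for a consecutive motif requires a stream 4 times longer when $p\ge1/2$. The factor is $2^8$ at $p=0.2$ and $2^{18}$ at $p=0.1$.

## 5. Discussion

Independent edge sampling preserves the frequencies of uninterrupted local patterns in every stream, but at low sampling rates they can be recovered only very slowly. The lower bounds apply to all estimators. Better guarantees therefore require assumptions on the stream, or a design that records more, such as whole time windows [13, 21].

Our results have three limitations. The exact logarithmic factors for $p\le1/2$ are not determined. The estimators are tuned with $\kappa$ or $\beta$, and we do not study adaptation to these quantities. The constants are not optimized, so the interval in Proposition 1 is conservative.

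## Appendix A. Proof of Theorem 3.1

For a random variable $X$, write $\|X\|=(E|X|^2)^{1/2}$.

**Lemma A.1.** If $p\le1/2$, $s\ge8l$ and $Y\sim\mathrm{Bin}(N,p)$, then
$$|Eg_s(Y)-\mathbf 1\{N=0\}|\le2\Lambda \mathrm e^{-s}W(N),\qquad \|g_s(Y)\|\le\sqrt s\,\Lambda\,\mathrm e^{s(q-p)/p}W(N).$$

*Proof.* Put $A=4l$, $\epsilon=A/s\le1/2$, $c_0=(1+\epsilon)/2<1$ and $c_1=(1/p+\epsilon)/2>1$. Define
$$I_c(G)=\frac1{2\pi \mathrm i}\int_{\operatorname{Re}y=c}G(y)\,\frac{\mathrm e^{2s(y-1)}}{y^{2A+1}(y-1)}\,dy .$$
Closing the contour to the left and taking the residues at $1$ and $0$ gives $I_{c_1}(y^{-i})=1-P(\Pi\le i+2A)$. Hence $g_s(j)=I_{c_1}(\zeta^j)$, where $\zeta=1-1/(py)$.

We have $E\zeta^Y=(1-1/y)^N$. Moving the contour across $y=1$ yields
$$Eg_s(Y)=\mathbf 1\{N=0\}+I_{c_0}\big((1-1/y)^N\big).$$

Let $t=1-\epsilon/|y|^2$. Direct computation shows that $|1-1/y|^2=t$ on $\operatorname{Re}y=c_0$, and that $q+p|\zeta|^2=t$ on $\operatorname{Re}y=c_1$. In particular, $\|\zeta^Y\|=t^{N/2}$ on the second line. On both lines $t\in[0,1]$, and
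$$t^{N/2}|y|^{-2A}=\epsilon^{-A}t^{N/2}(1-t)^A\le\epsilon^{-A}W(N),$$
because the maximum over $t$ is at $1-t=2A/(N+2A)$.

The modulus of $\mathrm e^{2s(y-1)}$ is $\mathrm e^{A-s}$ on the first line and $\mathrm e^{A+s(q-p)/p}$ on the second. By Cauchy–Schwarz,
$$\frac1{2\pi}\int_{\operatorname{Re}y=c}\frac{|dy|}{|y||y-1|}\le\frac1{2\sqrt{c\,|c-1|}},$$
which is at most $2$ for $c_0$ and at most $\sqrt s$ for $c_1$. Since $\Lambda=(\mathrm e/\epsilon)^A$, both bounds follow, the second by Minkowski's integral inequality. ∎

We prove the theorem in a form that is reused in Appendix F. Take any finite family of triples $(S,B,F)$, where $S$ and $B$ are disjoint edge sets, $1\le|S|\le l$ and $|F|\le1$. The target is $\sum F\,\mathbf 1\{B=\emptyset\}$, and $\eta$ is defined by (2.1) with $N=|B|$.

Attach to each triple the variable $X=Fp^{-|S|}\omega_Sg(Y)$, where $Y$ counts the kept edges of $B$. Then $EX=F\,Eg(Y)$ and $\|X\|\le p^{-l/2}\|g(Y)\|$. Two such variables are independent unless their sets $S\cup B$ meet. Therefore
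$$\operatorname{var}\Big(\sum X\Big)\le\sum_{\text{pairs that meet}}\|X\|\|X'\|\le\sum_e\Big(\sum_{S\cup B\ni e}\|X\|\Big)^2.\tag{A.1}$$
Part 1 follows from (A.1), Lemma A.1 and $\sum W(|B|)\le\sum_e\eta(e)$.

For part 2, we may assume $p\le1/2$, since otherwise we can thin the sample to rate $1/2$. Set $s=\theta\log(p^l/\kappa)$, so that $p^{-l/2}\mathrm e^{sq/p}M_2=M_1$. As $\theta\log(1/p)\le1$,
$$\theta\log(1/\kappa)-l\le s\le\theta\log(1/\kappa).\tag{A.2}$$
If $s\ge8l$, part 1 bounds the expected error by
$$(2+\sqrt s)\,(\mathrm es/4l)^{4l}\,\mathrm e^{-s}M_1.\tag{A.3}$$
If $s<8l$, the estimator $0$ has error at most $M_1\le \mathrm e^{8l-s}M_1$. In both cases (A.2) gives the claim. ∎

## Appendix B. Lower Bounds for an Urn Problem

In the *urn problem*, the integers $N_1,\dots,N_n\ge0$ are unknown. We observe independent $Y_i\sim\mathrm{Bin}(N_i,p)$ and estimate $Z_h=\sum_ih(N_i)$. Write $Z_0=\#\{i:N_i=0\}$.

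**Lemma B.1.** The minimax risk for $Z_0$ over $\{0,1\}^n$ is $\gtrsim\sqrt n$.

*Proof.* Let the $N_i$ be independent fair bits. With probability at least $1/2$, at least $n/2$ of the $Y_i$ vanish. Given the data, $Z_0$ is then binomial with at least $n/2$ trials and success probability $1/(1+q)$, which is bounded away from $0$ and $1$. Its mean absolute deviation from any number is $\gtrsim\sqrt n$. ∎

**Lemma B.2.** Let $\beta>1$, $r=\sqrt{p(\beta-q)}$, $0<w\le1/2$ and $\gamma_N=(1-1/\beta)\beta^{-N}$. Let $f(z)=\sum f_Nz^N$ have real coefficients and be holomorphic in $|z|<q+r$. Suppose that $f(1)=0$, $\sum|f_N|\le1$ and
$$\sup_{|z-q|<r}|f(z)|^2\le\frac{w(1-p^2/r^2)}{10n}.\tag{B.1}$$
Let $\psi\ge0$ be a cost function, and let $\bar\psi\ge\psi(0)+\sum_{N\ge1}\psi(N)(|f_N|+w\gamma_N)$. If
$$\Gamma:=n\Big|\sum_Nf_Nh(N)\Big|\ge40\sqrt n\,\sup|h|,$$
then the minimax risk for $Z_h$ over $\{\sum_i\psi(N_i)\le10n\bar\psi\}$ is at least $\Gamma/16$.

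*Proof.* Let $f^\pm$ be the positive and negative parts of the coefficient sequence. They have the same mass, which is at most $1/2$. Complete $f^\pm+w\gamma$ to probability laws $\pi^\pm$ by adding mass at $0$. Then $\pi^+_N-\pi^-_N=f_N$.

Let $\nu^\pm$ be the resulting laws of $Y_i$. The generating function of $\nu^+-\nu^-$ is $f(q+pz)$, and thinning turns $\gamma$ into the geometric law with ratio $p^2/r^2$. Parseval's identity and (B.1) give
$$\chi^2(\nu^+,\nu^-)\le\frac{\sum_j(\nu_j^+-\nu_j^-)^2(r/p)^{2j}}{w(1-p^2/r^2)}\le\frac1{10n}.$$

Draw the $N_i$ independently from $\pi^+$ or from $\pi^-$. The two laws of the data are within total variation distance $\frac12(\mathrm e^{0.1}-1)^{1/2}<1/4$, while the two means of $Z_h$ differ by $\Gamma$. So under one of the priors, a given estimator is at least $\Gamma/2$ from the mean with probability at least $3/8$.

By Chebyshev's inequality, $Z_h$ is within $\Gamma/4$ of its mean except with probability $1/100$. By Markov's inequality, the cost constraint holds except with probability $1/10$. Thus with probability at least $1/4$, the constraint holds and the error is at least $\Gamma/4$. ∎

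**Lemma B.3.** For every $n\ge1$ there are $s$ with $2\le s\lesssim2+p\log n$, and $f,\beta,w$ satisfying the conditions on them in Lemma B.2 with $\psi(N)=N$ and $\bar\psi=1$, such that
$$|f_0|\gtrsim s^{-3/2}n^{-p/2q},\qquad \sum_{N\le K_0s}N|f_N|\ge\frac14 .$$
Here $K_0$ is absolute, and the other constants depend only on $p_0$.

*Proof.* Let $s\ge s_0$, a large absolute constant. Put $r=p(1+1/s)$, $\beta=q+r^2/p$, $w=p/s$ and $\lambda=q+r=1+p/s$. Define
$$G(z)=\sum_NG_Nz^N=(1-z)^4\exp\Big(-s\,\frac{\lambda+z}{\lambda-z}\Big),\qquad D=\sum_NN|G_N|.$$

We first show that $D\asymp s^{3/2}$, with absolute constants. On $|z|=1$ the exponential has modulus at most $1$, and $|\lambda-z|\ge|1-z|$. Hence $|G'|\lesssim s$ and $|G''|\lesssim s^2$ there. By Parseval, $\sum N^2G_N^2\lesssim s^2$ and $\sum N^4G_N^2\lesssim s^4$. Cauchy–Schwarz then gives, for $K\ge1$,
$$\sum_{N\le s}N|G_N|\lesssim s^{3/2},\qquad\sum_{N>Ks}N|G_N|\lesssim K^{-1/2}s^{3/2}.\tag{B.2}$$

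For the lower bound, let $z=\mathrm e^{\mathrm it}$ with $t\in J=[\pi/3,2\pi/3]$. Then
$$s\,\frac{\lambda+z}{\lambda-z}=\mathrm is\cot\frac t2-\frac{2pz}{(\lambda-z)(1-z)} .$$
So $zG'(z)=s\,\chi(t)\mathrm e^{-\mathrm is\cot(t/2)}$, with $|\chi|\asymp1$ and $|\chi'|\lesssim1$ on $J$ once $s_0$ is large.

Van der Corput's lemma [22, Chapter VIII] states that $|\int_J\chi \mathrm e^{\mathrm i\Phi}|\lesssim\mu^{-1/2}(\sup|\chi|+\int_J|\chi'|)$ for a smooth real phase with $|\Phi''|\ge\mu$. The second derivative of $\cot(t/2)$ is bounded away from zero on $J$. Thus $|\int_JzG'(z)\mathrm e^{-\mathrm iNt}dt|\lesssim\sqrt s$ for every $N$. Expanding one factor in its power series gives
$$s^2\lesssim\int_J|zG'(z)|^2dt\lesssim D\sqrt s,$$
as required.

Let $f=G/(2D)$. Then $\sum N|f_N|=1/2$, and $f(1)=0$ gives $\sum|f_N|\le1$. The mean of $\gamma$ is $1/(\beta-1)\le s/2p$, so $\bar\psi=1$ is allowed. The last claim of the lemma follows from (B.2) with $K_0$ large.

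On $|z-q|<r$ we have $\operatorname{Re}\frac{\lambda+z}{\lambda-z}>q/r$, and $sq/r\ge(s-1)q/p$. Hence $|f|^2\lesssim s^{-3}\mathrm e^{-2(s-1)q/p}$ there. The right side of (B.1) is at least $p/(20ns^2)$. So (B.1) holds for
$$s=s_0+\frac p{2q}\log\frac{K_1n}p$$
with $K_1$ a large absolute constant. Finally, $f_0=\mathrm e^{-s}/(2D)$ and $p\log(K_1/p)$ is bounded, which gives the remaining claims. ∎

Apply Lemmas B.2 and B.3 to $Z_0$ when $n|f_0|\ge40\sqrt n$, and Lemma B.1 in all cases. For every $n\ge1$, the minimax risk for $Z_0$ over $\{\sum N_i\le10n\}$ is then
$$\gtrsim\max\big\{\sqrt n,\ (2+p\log n)^{-3/2}\,n^{1-\theta}\big\}.\tag{B.3}$$

## Appendix C. Proof of Theorem 3.2

*Upper bound.* Suppose that $N(S)\le j$ and $e\in S\cup B(S)$. Two edges of $S$ that share a node are within $j+l$ positions of each other on its timeline. Likewise, a blocker is within $j+l$ positions of an edge of $S$ on some timeline. Since $S$ is connected, its edges can be listed so that each is within $j+l$ positions of $e$ or of an edge listed earlier. Hence
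$$\#\{S:\ N(S)\le j,\ e\in S\cup B(S)\}\lesssim(1+j)^l.\tag{C.1}$$
It follows that $\eta(e)\lesssim1$. Theorem 3.1 applies with $M_1\asymp m$ and $\kappa=1/m$.

For fixed $p>1/2$, (2.2) gives $\|g_\infty(Y)\|\lesssim W(N)$. By (A.1), the unbiased estimator then has variance $\lesssim\sum\eta(e)^2\lesssim m$.

*Lower bound.* Let $n=\lfloor m/(l+10)\rfloor$ and $\sum N_i\le10n$. Let $h^*$ be either $h_1$ or its reversal, chosen so that $h^*\ne h_2$. Build a stream $T$ on the nodes of $H$ from $n$ blocks, each shorter than $\delta$, separated by gaps longer than $\delta$. Block $i$ is
$$h_1,\ \underbrace{h^*,\dots,h^*}_{N_i},\ h_2,\dots,h_l .$$
The edges $h_1,\dots,h_l$ have fixed times. The copies of $h^*$ have independent uniform times between those of $h_1$ and $h_2$. Given $Y_1,\dots,Y_n$, one can simulate the sample of $T$ without knowing the $N_i$.

Consider an instance containing the first edge of block $i$. If it contained a copy of $h^*$, its second edge would be such a copy, forcing $h_2=h^*$. So the instance is $h_1,\dots,h_l$. By connectivity it touches an endpoint of $h_1$ again, and all $N_i$ copies block it.

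Let $T'$ be $T$ with the first edge of each block deleted. The deleted edges block nothing, so
$$C(H,T)-C(H,T')=Z_0 .$$
Both streams lie in $\mathcal T_m$, and a sample of $T$ yields a sample of $T'$. An estimator of $C$ therefore gives an estimator of $Z_0$ with at most twice its worst-case risk. Now apply (B.3). ∎

## Appendix D. Proof of Theorem 3.3

We use the bound of Alon and of Friedgut and Kahn [1, 6], in the form given by [2]. Let $F$ be a graph without isolated nodes, and let $\rho(F)$ be the largest total of feasible weights on $F$. Then $F$ has at most $(2|G|)^{\rho(F)}$ homomorphisms into a simple graph with $|G|$ edges.

*Upper bound.* Fix a node set $U$ and an edge $e$ inside it. If an instance $S$ has node set $U$, then $S\cup B(S)$ consists of $l+N(S)$ successive edges of the substream inside $U$. So at most $(2l+2j)^l$ such instances have $N(S)=j$ and $e\in S\cup B(S)$. This gives
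$$\sum_{S\text{ on }U:\ e\in S\cup B(S)}(l+N(S))\,W(N(S))\lesssim1.\tag{D.1}$$
If $k=2$, then $\eta\lesssim1$ and $\rho=d=1$, and we finish as in Appendix C. Assume $k\ge3$, so that $\rho\ge k/2\ge3/2$.

Let $G_t$ be the simple graph of unordered node pairs carrying at least $t$ edges of $T$. Then $\sum_{t\ge1}|G_t|\le m$. For any node pair $P$, let $D_t(P)$ count the embeddings of the underlying graph of $H$ in $G_t$ whose image contains both nodes of $P$. By (D.1), $\eta(e)\lesssim D_1(P)$ for every edge $e$ on $P$.

For an embedding $\phi$, let $\mu(\phi)$ be the largest $t$ for which $\phi$ maps into $G_t$. Every instance realizing $\phi$ contains one of the $\mu(\phi)$ edges on a least-used pair. By (D.1), these instances contribute $\lesssim\mu(\phi)$ in total to $\sum_e\eta(e)$. Consequently
$$\sum_e\eta(e)\lesssim\sum_t|G_t|^\rho\le m^\rho,\qquad\sum_{e\text{ on }P}\eta(e)\lesssim\sum_tD_t(P).$$

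Next, $\sum_PD_t(P)^2$ is at most a constant times the sum, over $u\ne v$, of the number of homomorphisms from $H_{uv}$ to $G_t$. Here $H_{uv}$ consists of two copies of $H$ glued at $u$ and $v$. Restricting a feasible weighting to the two copies shows that
$$\rho(H_{uv})\le\max_{x\text{ feasible}}\Big(2\sum_ax_a-x_u-x_v\Big).$$
The maximum is attained at a half-integral $x$. If $\sum x_a=\rho$, the value is at most $2\rho-d$. Otherwise $\sum x_a\le\rho-\frac12$, and the value is at most $2\rho-1\le2\rho-d$. Thus $\sum_PD_t(P)^2\lesssim|G_t|^{2\rho-d}$.

By Cauchy–Schwarz, and because $\rho-d/2\ge1$,
$$\sum_e\eta(e)^2\lesssim\sum_t\sum_PD_1(P)D_t(P)\lesssim m^{\rho-d/2}\sum_t|G_t|^{\rho-d/2}\le m^{2\rho-d}.$$
Theorem 3.1 applies with $M_1\asymp m^\rho$ and $\kappa=m^{-d}$, and has no logarithmic factor when $d=0$. For fixed $p>1/2$, use $g_\infty$ as in Appendix C.

*Lower bound.* Choose $x,u,v$ attaining $d$, and let $M=m/(l+10)$. Replace each node $a$ of $H$ by a set $V_a$ of $\lfloor M^{x_a}\rfloor$ nodes. For $h_j=(a,a')$, let layer $E_j$ contain one edge from each node of $V_a$ to each node of $V_{a'}$, so that $|E_j|\le M$. Place the layers in order, at fixed times, within a period shorter than $\delta$.

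There are $n\asymp M^d$ pairs in $V_u\times V_v$, and $n\le M$. On the $i$th pair put $N_i$ extra edges, at independent uniform times between $E_1$ and $E_2$. If $\sum N_i\le10n$, the resulting stream $T$ lies in $\mathcal T_m$. Its sample can be simulated from the $Y_i$.

Consider the following $k+2$ edge sets $Q_1,\dots,Q_{k+2}$: the layers $E_1$ and $E_l$, and for each $a$ the set of edges touching $V_a$. If an instance avoids one of these sets, so do its blockers. By inclusion–exclusion,
$$\sum_{I\subseteq\{1,\dots,k+2\}}(-1)^{|I|}\,C\Big(H,\ T\setminus\bigcup_{j\in I}Q_j\Big)\tag{D.2}$$
is the number of unblocked instances meeting all the sets.

Such an instance has exactly one node in each $V_a$. The substream on these nodes has one edge from each layer, together with the $N_i$ extra edges of one pair. The instance contains the first and last of these edges, so it can be unblocked only if $N_i=0$. Conversely, every such node set with $N_i=0$ carries exactly one unblocked instance.

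Hence (D.2) equals $Z_0\prod_{a\ne u,v}|V_a|$, and the product is $\asymp m^{\rho-d}$. An estimator of $C$ gives an estimator of (D.2) with at most $2^{k+2}$ times its worst-case risk. By (B.3),
$$\mathcal R(\mathcal T_m)\gtrsim m^{\rho-d}\max\{\sqrt n,\ L^{-3/2}n^{1-\theta}\}.$$
This proves all the stated lower bounds. ∎

## Appendix E. Proof of Theorem 3.4

Constants here may depend on $H$, $p$ and $\beta$. In $\mathcal T_{m,\beta}$, every instance has $N(S)\le\log_\beta m$. By (C.1), each set $S\cup B(S)$ then meets $O(\log^{l+1}m)$ others. The first inequality in (A.1) gives
$$\operatorname{var}\hat C_g\lesssim\log^{l+1}m\ \sum_SE\,g(Y_S)^2.\tag{E.1}$$

For the lower bounds we use the streams $T,T'$ of Appendix C, with a suitable number $n\asymp m$ of blocks. Both lie in $\mathcal T_{m,\beta}$ whenever $\sum_i\psi(N_i)\le m$, where $\psi(N)=(N+l)^l\beta^N$.

If $\beta\ge q/p$, then (2.2) and (E.1) give the upper bound, and Lemma B.1 gives the lower bound.

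Now let $1<\beta<q/p$. Then $r<q$ and $q+r<\beta$. So the circle $\mathcal K=\{|z-q|=r\}$ lies in $|z|<\beta$, and $0$ lies outside $\mathcal K$. Let $\xi_0$ and $\xi_1$ be the upper and lower $\operatorname{arccosh}$ values in the theorem, and put
$$\varphi(z)=\frac{z/\beta-\mathrm e^{-\xi_0}}{1-\mathrm e^{-\xi_0}z/\beta}.$$
This maps $|z|\le\beta$ onto the closed unit disc.

Its zero and its pole are inverse points in $\mathcal K$, since $(q-\beta \mathrm e^{-\xi_0})(q-\beta \mathrm e^{\xi_0})=r^2$. So the zero lies inside $\mathcal K$, and $\varphi(\mathcal K)$ is a circle centered at $0$, of some radius $\varrho<1$. Invariance of the inversive distance between two circles gives
$$\frac{1+\varrho^2}{2\varrho}=\frac{\beta^2+r^2-q^2}{2\beta r},$$
so $\varrho=\mathrm e^{-\xi_1}$. Since $|\varphi(0)|=\mathrm e^{-\xi_0}$ and $0$ is outside $\mathcal K$, we have $\xi_0<\xi_1$.

*Upper bound.* For an integer $\ell\ge1$, use the Carleman-type formula
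$$g(j)=-\frac1{2\pi \mathrm i}\oint_{\mathcal K}\Big(\frac{z-q}p\Big)^j\Big(\frac{\varphi(0)}{\varphi(z)}\Big)^{\ell}\frac{dz}z .$$
For $Y\sim\mathrm{Bin}(N,p)$, Cauchy's formula between the two circles gives
$$|\mathbf 1\{N=0\}-Eg(Y)|=\Big|\frac1{2\pi \mathrm i}\oint_{|z|=\beta}z^{N-1}\Big(\frac{\varphi(0)}{\varphi(z)}\Big)^{\ell} dz\Big|\le\beta^N\mathrm e^{-\ell\xi_0}.$$
Also $|g(j)|\lesssim(r/p)^j\mathrm e^{\ell(\xi_1-\xi_0)}$. Since $q+r^2/p=\beta$, this implies $Eg(Y)^2\lesssim\beta^N\mathrm e^{2\ell(\xi_1-\xi_0)}$.

Take $\ell=\lceil\log m/(2\xi_1)\rceil$. The bias is at most $m^{1-\xi_0/2\xi_1}$. By (E.1), the standard deviation obeys the same bound up to a power of $\log m$.

*Lower bound.* Fix $\tilde\beta\in(\beta,q/p)$, and define $\tilde\varphi,\tilde\xi_0,\tilde\xi_1$ from it. Let $f=c(1-z)\tilde\varphi^{\,\ell}$. Cauchy's estimate gives $|f_N|\le c(1+\tilde\beta)\tilde\beta^{-N}$, so $\sum|f_N|\le1$ for a small constant $c$.

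Apply Lemma B.2 with parameter $\tilde\beta$, with $w=1/2$ and with the cost $\psi$ above. Since $\tilde\beta>\beta$, we may take $\bar\psi$ independent of $\ell$, and $n=\lfloor m/(10\bar\psi)\rfloor$. Condition (B.1) holds for some $\ell=\log n/(2\tilde\xi_1)+O(1)$. For the target $Z_0$,
$$\Gamma=cn\,\mathrm e^{-\ell\tilde\xi_0}\asymp m^{1-\theta(p,\tilde\beta)},$$
which exceeds $40\sqrt n$ for large $m$. Hence $\mathcal R(\mathcal T_{m,\beta})\gtrsim m^{1-\theta(p,\tilde\beta)}$. Letting $\tilde\beta\downarrow\beta$ completes the proof. ∎

## Appendix F. Proof of Theorem 3.5

*Part 1.* A *run* is an execution of the procedure in which each query may be answered by any edge in the requested direction on the requested timeline, or by "none". The edges passed over are *skipped*. The answer "none" skips all edges in that direction.

Let $S$ be the set of edges seen, $B$ the set of edges skipped, and $F$ the output. Keep only the runs with $S\cap B=\emptyset$. From each starting edge, the true execution is the only run with $B=\emptyset$. So the statistic is $\sum F\,\mathbf 1\{B=\emptyset\}$.

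The runs whose set $S$ is kept are exactly the runs of the sampled stream, where one also sees the kept part of $B$. Hence the estimator of Appendix A is computable. It remains to bound $\eta$.

Consider runs with $|B|=N$. Let $n_i$ count the (edge, timeline) pairs skipped for the first time at query $i$. Each edge lies on two timelines, so $\sum n_i\le2N$.

The starting edge and the numbers $n_i$ determine the run. To see this, suppose that two runs first differ at query $i$. The nearer answer was not skipped earlier, because $S\cap B=\emptyset$. The other run skips it, and so has a larger $n_i$. Each starting edge therefore has at most $\binom{2N+l}l$ such runs.

Next we count the starting edges from which $S\cup B$ can contain a given edge $e$. A nonempty stretch skipped by a query is a maximal stretch of edges outside $S$ on its timeline. Two such stretches on one timeline are therefore equal or disjoint. If a query repeats an earlier stretch, it sees no new edge and skips no new edge.

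Trace back from $e$ through the queries at which edges were first seen or skipped. This reaches the starting edge in at most $l$ moves along timelines, passing over at most $2N$ edges in all. A move is specified by an endpoint, a direction and the number of edges passed. Allowing for fewer than $l$ moves, there are at most $5^l\binom{2N+l}l$ possible starting edges.

Since $\binom{2N+l}l\le(16\mathrm e)^l(1+N/8l)^l$,
$$\eta(e)\le5^l(16\mathrm e)^{2l}\sum_{N\ge0}\Big(1+\frac N{8l}\Big)^{-2l}\le K_2^l$$
for an absolute constant $K_2$. Use Appendix A with $M_1=K_2^lm$ and $\kappa=1/m$, after thinning to rate $1/2$ if $p>1/2$.

Put $\tau=\theta\log m$, so that $1\le l\le2c_\varepsilon\tau$. For small $c_\varepsilon$, (A.2) gives $s\ge8l$. By (A.3), the risk is at most
$$m\,\mathrm e^{-\tau}\cdot(2+\sqrt\tau)\,(\mathrm e\tau/4l)^{4l}(\mathrm eK_2)^l .$$
The logarithm of the factor after the dot, divided by $\tau$, tends to $0$ uniformly as $c_\varepsilon\to0$. Choose $c_\varepsilon$ so that this ratio is at most $\varepsilon$.

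*Part 2.* Let $n=\lfloor m/10\rfloor$, and take $f$ and $s$ from Lemma B.3. Consider the procedure that explores the timeline of the source node of its starting edge in both directions. With at most $K_0s+1$ queries, it finds the length $N$ of that timeline or learns that $N>K_0s$. It outputs $\operatorname{sgn}f_N$ if $N\le K_0s$, and $0$ otherwise. Since $s\lesssim2+p\log m$, this defines an $l$-local statistic when $K$ is large.

Take $n$ disjoint node pairs, and put $N_i$ parallel edges on the $i$th pair at independent uniform times. The sample can be simulated from the $Y_i$. The statistic equals $Z_h$ with
$$h(N)=N\operatorname{sgn}(f_N)\,\mathbf 1\{N\le K_0s\}.$$
By Lemma B.3, $\Gamma\ge n/4$, which exceeds $40K_0s\sqrt n$ for large $m$. Lemma B.2 gives risk at least $n/64$ over streams with $\sum N_i\le10n\le m$. ∎
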